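# How Many α-Vectors Does a Belief-Tracking POMDP Policy Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A POMDP solution with few α-vectors is easy to inspect. Such a solution is normally executed with an exact Bayesian filter, so it forgets nothing, and one might hope that its size need not grow with the horizon. We prove that in the worst case it must grow polynomially, already with four states.

We consider time-dependent POMDPs with $d$ states, horizon $T\ge4$ and rewards in $[0,1]$. The action and observation sets are finite but unrestricted in size, and the constants below depend on $d$. A policy may use $N$ arbitrary vectors per time-step.

If the policy plays the action of the maximizing vector and $d\ge4$, the worst-case loss is $\Omega(\min\{T,T^2N^{-2/n}\})$, where $n=\lfloor\sqrt d\rfloor-1$. This holds for every rule that divides the belief space into $N$ convex cells. If the policy uses one-step lookahead and $d\ge2$, the worst-case loss is $\Theta(\min\{T,T^2N^{-2/(d-1)}\})$, and the exact greedy rule of α-min attains this order. The lower bounds use no complexity assumption and hold with a known initial belief. The exact exponent for the first execution rule remains open.

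## 1 Introduction

Managers are more likely to adopt a policy that they can read. For this reason Dujardin *et al.* [2015] proposed limiting a finite-horizon Partially Observable Markov Decision Process (POMDP) solution to $N$ α-vectors per time-step, and gave a greedy solver, α-min. They later posed the problem of finding the best policy expressible with $N$ vectors [Dujardin *et al.*, 2017]. Both papers raise the same question: how large must $N$ be for a good policy to exist?

Lower bounds on approximating the value function do not answer this question, because a poor approximation can still choose good actions. Lower bounds on memory do not answer it either, because the user of the vectors tracks the belief exactly. We bound the loss of the executed policy itself.

Suppose that a loss of $\epsilon$ per time-step is acceptable, where $\epsilon$ is below a constant depending on the number $d$ of states. Take the worst case over time-dependent POMDPs with rewards in $[0,1]$, horizon $T\ge4$, and any finite action and observation sets. Up to factors depending on $d$, the required number of vectors is as follows.

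| Execution rule | Necessary | Sufficient |
|---|---|---|
| Direct, $d\ge4$ | $(T/\epsilon)^{(\lfloor\sqrt d\rfloor-1)/2}$ | $(T/\epsilon)^{(d-1)/2}$ |
| One-step lookahead, $d\ge2$ | $(T/\epsilon)^{(d-1)/2}$ | $(T/\epsilon)^{(d-1)/2}$ |

In both lower bounds, the difficult decision is a familiar one in conservation: whether a survey is worth its price.

Section 2 defines the two execution rules and gives the upper bound. Section 3 develops the principle behind the lower bounds and relates it to earlier work. Section 4 treats direct execution, including stationary and discounted models. Section 5 treats lookahead, and Section 6 discusses what remains open. Complete proofs follow the references.

## 2 POMDP Overview

A finite-horizon POMDP has a state set $S$ of size $d$, finite action and observation sets $A$ and $O$, and time-steps $t=0,\dots,T-1$. For each time-step and action it has:

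- a transition matrix $\tau_{t,a}(s,s')$;
- an observation matrix $\Omega_{t,a}(s',z)$;
- a reward vector $r_{t,a}\in[0,1]^S$.

Write $M_{t,a,z}(s',s)=\Omega_{t,a}(s',z)\tau_{t,a}(s,s')$. Extend functions on the belief simplex $B$ homogeneously to nonnegative vectors. The optimal values satisfy $V_T=0$ and $V_t=BL_t(V_{t+1})$, where

$$BL_t(V)(b)=\max_{a}\Big\{r_{t,a}\cdot b+\sum_z V(M_{t,a,z}b)\Big\}.\tag{1}$$

The *loss* of a policy is $V_0(b_0)$ minus its expected total reward from the initial belief $b_0$.

**Definition 1.** *Let each $\Gamma_t$ contain at most $N$ arbitrary vectors of $\mathbb R^S$. Put $\tilde V_t(b)=\max_{\alpha\in\Gamma_t}\alpha\cdot b$ and $\tilde V_T=0$. The following policies act on the exact belief.*

- *A direct policy attaches an action to each vector and plays the action of the maximizing vector. Ties are broken in a fixed order.*
- *A lookahead policy plays a maximizer in (1) with $V=\tilde V_{t+1}$. Ties are broken in any way.*
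- *An $N$-cell policy has, at each time-step, a partition of $B$ into at most $N$ convex sets and one action for each set.*

Direct policies are $N$-cell policies. So are decision trees with $N$ leaves and linear tests on the belief. The distinction between direct and lookahead control follows Hauskrecht [2000].

Working backwards in time, α-min first adds the backed-up vector that is optimal at an arbitrary belief. It then repeatedly finds a belief maximizing $BL_t(\tilde V_{t+1})-\tilde V_t$ and adds the backed-up vector that is optimal there. By *exact α-min* we mean this rule with exact maximization and with the budget $N$ imposed at every time-step, including the last.

**Proposition 1.** *For $d\ge2$, the vectors of exact α-min have loss at most $\min\{T,\,67\,T^2N^{-2/(d-1)}\}$ from every initial belief, under both direct and lookahead execution.*

This proposition is an application of classical ideas. The exponent is that of polytope approximation [Dudley, 1974; Bronshtein and Ivanov, 1975], and greedy approximation schemes were analyzed by Kamenev [1992]. Our contribution is the lower bounds.

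## 3 The priced-survey principle

Fix $n\ge1$ and $T\ge4$, and put $R=\lfloor T/2\rfloor$. The constants $c,C,\kappa,K,\eta_0$ are positive and depend only on $n$. The values of $c$ and $C$ may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the largest absolute entry, and $\odot$ for the coordinatewise product.

A *survey model* has a hidden *type* $w\in\{0,\dots,n\}$, which is uniformly distributed and never changes. There are $R$ rounds of two time-steps. A leftover time-step earns nothing. Round $k$ proceeds as follows.

- **Forecast.** The agent chooses a distribution $q$ on types from a finite grid. It earns the quadratic score $1-\frac12|q-\mathbf 1_w|^2$, where $\mathbf 1_w$ is the point mass at $w$. It then observes a *signal* and a *context*.
- **Purchase.** The agent chooses an experiment, earns 1 minus its price, and observes its outcome. Prices lie in $[0,1]$. Given the type and the past, the law of the outcome depends only on the type, the context and the experiment.

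The signal is a finite rounding of an independent Gaussian vector with law $\mathcal N(\sigma_ke_w,I_n)$. Here $e_1,\dots,e_n$ are the unit vectors, $e_0=0$, $\sigma_1=1$, and $\sigma_k=R^{-1/2}$ for $k\ge2$. The context is a finite rounding of a variable $\hat c_k$. These variables have a common law, and each is independent of the type, the signals and the past.

Let $\mathbb P_0$ and $\mathbb E_0$ refer to type 0. An experiment is described by its random vector $\Lambda$ of likelihood ratios of types $1,\dots,n$ against type 0. Thus $\mathbb E_0\Lambda=\mathbf 1$. All experiments will be weak:

$$|\Lambda-\mathbf 1|_\infty\le\lambda,\qquad R\lambda^2\le\eta\le\eta_0.\tag{2}$$

We take $\eta_0\le(16n)^{-2}$, so that $\lambda\le1/(16n)$.

We describe a belief about the type by its *odds* $x\in(0,\infty)^n$ against type 0. An experiment changes $x$ to $x\odot\Lambda$. Let $X_k$ be the odds just before purchase $k$. Let $\hat X_k$ be computed from the same purchases and outcomes, but with the likelihood ratios of the unrounded signals.

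As a benchmark, allow every distribution as a forecast. Let $U_k(x)/(1+|x|_1)$ be the optimal benchmark reward remaining after purchase $k$, when the odds are $x$. The *value* of an experiment is

$$I_k(x,\Lambda)=\frac{\mathbb E_0U_k(x\odot\Lambda)-U_k(x)}{1+|x|_1}.$$

The *regret* of a purchase is the best available value minus price, less the value minus price of that purchase.

A weak experiment improves all later forecasts. At most beliefs, its value is of the order of $R$ times its squared strength.

**Lemma 2.** *Assume (2), and let $1\le k\le R/2$.*

*(a) For $x\in[\frac12,3]^n$, we have $I_k(x,\Lambda)\ge\kappa R\,\mathbb E_0|\Lambda-\mathbf 1|^2$.*

*(b) Let $0<\beta<1$ and $0<\lambda'\le\lambda$. There is a Borel set $\mathcal X_k\subseteq[1,2]^n$ of volume at most $\beta$ such that*
$$I_k(x',\Lambda)\le (K/\beta)R\lambda'^2$$
*whenever $x\in[1,2]^n\setminus\mathcal X_k$, $|x'-x|_\infty\le\lambda'$ and $|\Lambda-\mathbf 1|_\infty\le\lambda'$.*

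A policy might try to steer its belief into the small region where it decides well. The free signals prevent this.

**Lemma 3.** *Assume (2), with $\eta_0$ small enough. For every policy and all Borel functions $\varphi_k:[1,2]^n\to[0,1]$, extended by zero,*
$$\sum_{k\le R/2}\mathbb E_0\varphi_k(\hat X_k)\ \ge\ c\sum_{k\le R/2}\int\varphi_k(x)\,dx-C\eta R.$$

It is therefore enough to find costly mistakes on a set of substantial volume. We measure sets of pairs $(x,\hat c)$ by the product of Lebesgue measure and the law of $\hat c_k$.

**Proposition 4.** *Let $\mu,\Delta,s\in(0,1]$, and assume (2) with $\eta\le c\mu$. The signal rounding and forecast grid can be chosen, independently of the policy, so that the following holds.*

*Suppose that for each $k\le R/2$ there is a Borel set $E_k$ of pairs $(x,\hat c)$, with $x\in[1,2]^n$, of measure at least $\mu$. Suppose that a policy has regret at least $\Delta$ in round $k$ whenever $(\hat X_k,\hat c_k)\in E_k$ and $|X_k-\hat X_k|_\infty\le s$. Then its loss is at least $c\mu R\Delta$.*

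*The forecast grid depends only on $n$ and $\mu\Delta$.*

Earlier work has studied several related quantities. Pineau *et al.* [2006] and Hsu *et al.* [2007] give upper bounds in terms of coverings of belief sets. Williams and Baird [1993] and Singh and Yee [1994] bound the loss from acting greedily on a given approximate value function. Our lookahead lower bound applies to the best function with $N$ pieces, whether or not it approximates the value.

Obstacles to succinct policies appear in [Papadimitriou and Tsitsiklis, 1987; Golowich *et al.*, 2022]. They use growing state spaces and complexity assumptions. Hellman and Cover [1970], Braverman *et al.* [2021] and Kutay *et al.* [2026] study limits on finite memory, which do not apply to an exact filter. We know of no earlier published lower bound on $N$ that is polynomial in the horizon for the policies of Definition 1, with a fixed number of states and a fixed loss per time-step.

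We also borrow several ideas. The second-order value of weak information goes back to Radner and Stiglitz [1984]. Lemma 3 is a discrete parabolic form of the $L^2$ perturbation method of Cordes [1956]. Proposition 5 is in the spirit of sublevel estimates for polynomials on convex bodies [Carbery and Wright, 2001]. Proposition 8 uses a pigeonhole argument on directions from Erdős and Szekeres [1961].

## 4 A convexity approach to direct execution

Add to the type a hidden *condition* $u\in\{0,\dots,n\}$, redrawn in every round. There are now $(n+1)^2$ states. At a purchase the agent either skips for free or pays a price $p$ for a survey that reveals $u$.

A context is a pair $(m,f)$, with $m\in[1,2]^n$ and $f\in[-\delta,\delta]^{n\times n}$. Given the context and the type, $u$ has distribution $h_w/|h_w|_1$, where

$$h_0=(1,m_1,\dots,m_n),\qquad h_j=(1,m_1+f_{j1},\dots,m_n+f_{jn}).$$

Before rounding, $m$ is uniform. Independently, $f$ is uniform on $[-\delta,\delta]^{n\times n}$ with probability $\frac12$, and uniform on $[-\theta\delta,\theta\delta]^{n\times n}$ otherwise. The constant $\theta\le\frac14$ is chosen in the proof. We round $m$ within its cube and round the entries of $f$ towards zero.

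This is a POMDP in the sense of Section 2. The forecast transition draws $u$ from its marginal law given $w$, and the context is emitted from its conditional law given $(w,u)$. The purchase transition is the identity.

Write the belief at a purchase as a matrix $Z=(Z_{wu})$, scaled so that $Z_{00}=1$. Convex sets of beliefs correspond to convex sets of such matrices. At odds $x$ and context $(m,f)$,

$$Z_{0l}=m_l,\qquad Z_{j0}=y_j:=x_j\frac{|h_0|_1}{|h_j|_1},\qquad Z_{jl}=y_j(m_l+f_{jl})\qquad(j,l\ge1).\tag{3}$$

Define
$$D_{jl}(Z)=Z_{jl}-Z_{j0}Z_{0l},\qquad g(Z)=\max_{j,l\ge1}|D_{jl}(Z)|.$$
The survey is uninformative about the type exactly when $g(Z)=0$, that is, when $Z$ has rank one.

Let $\mathcal D$ be the convex set of matrices with $Z_{00}=1$, $y\in[\frac54,\frac74]^n$ and $m\in[1,2]^n$. Put

$$\mathcal W=\{Z\in\mathcal D:g(Z)\le\theta\delta\},\qquad \mathcal S=\{Z\in\mathcal D:\delta/2\le g(Z)\le\delta\}.$$

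The price will make surveying wasteful on most of the tube $\mathcal W$ and profitable on the shell $\mathcal S$. Because the rank-one matrices form a curved set, a convex cell cannot cover much of the tube while avoiding the shell.

**Proposition 5.** *Every convex set $\mathcal K\subseteq\mathcal D$ satisfies*
$$\operatorname{vol}(\mathcal K\cap\mathcal W)\le32^{n^2+2n}\operatorname{vol}(\mathcal K\cap\mathcal S)+(256\delta)^n\operatorname{vol}(\mathcal W).$$

Thus about $\delta^{-n}$ cells are needed to tell the two sets apart. Each mistake costs about $R\delta^2$, and mistakes recur in a constant fraction of the rounds.

**Theorem 6.** *Let $d\ge4$ and $n=\lfloor\sqrt d\rfloor-1$. There is $c_d>0$ such that, for all $T\ge4$ and $N\ge1$, some $d$-state POMDP and known initial belief force every $N$-cell policy to have loss at least*
$$c_d\min\{T,\ T^2N^{-2/n}\}.$$
*In particular, this holds for every direct policy with $N$ vectors per time-step. When $N\le c_dT^{n/2}$, the number of actions can be bounded in terms of $d$ alone.*

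With four states, a constant fraction of the reward is therefore lost unless $N=\Omega(\sqrt T)$. At the cost of a constant factor in the number of states, time dependence can be removed.

**Corollary 7.** *For $n\ge1$ and even $T\ge4$, the same bound holds for a stationary POMDP with $4(n+1)^2$ states. It also holds for a stationary infinite-horizon POMDP of that size with any discount $\gamma\in[\frac12,1)$, with $T$ replaced by $1/(1-\gamma)$.*

## 5 Lookahead execution

Lookahead can produce many more than $N$ decision regions, so it needs a different argument. Take $n=d-1$. The state is just the type, and there is no context.

An *offer* is a vector $v\in\mathbb R^n$ together with a price. Its experiment returns a sign $\pm$, with probability $\frac12$ under type 0 and $\frac12(1\pm v_j)$ under type $j$. Thus $\Lambda=\mathbf 1\pm v$.

There is a fixed list of $L$ offers, and a purchase is a subset of this list. Nature announces a uniformly random offer and runs its experiment if it belongs to the subset. The price of the purchase is $1/L$ times the total price of the accepted offers.

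For the vectors used in the lookahead, put
$$F(x)=\max_{\alpha}\alpha\cdot(1,x),\qquad J_F(x,v)=\tfrac12\big[F(x+x\odot v)+F(x-x\odot v)\big]-F(x).$$
The objective (1) is additive over offers. An offer is accepted if $J_F(x,v)/(1+|x|_1)$ exceeds its price, and declined if it is below its price.

We include overpriced offers along the coordinate axes and underpriced offers in a dense set of directions. To answer all of them correctly at $x$, the function $F$ must bend by about the right amount in every direction. One linear piece can serve only a small set of such points.

**Proposition 8.** *Let $0<a_-\le a_+$ and $\varrho=1/(4\sqrt n)$. There are a finite subset $\mathcal V$ of the sphere of radius $\varrho/3$ and an integer $Q$, both depending only on $n,a_-,a_+$, with the following property. Let $F$ be a maximum of $N$ affine functions, and let $\lambda>0$. The points $x\in[\frac12,3]^n$ satisfying*
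$$J_F(x,\lambda e_j)\le a_+R\lambda^2\ \ (1\le j\le n),\qquad J_F(x,\lambda v)\ge a_-R\lambda^2\ \ (v\in\mathcal V)\tag{4}$$
*are covered by $QN$ balls of radius $\lambda$.*

**Theorem 9.** *Let $d\ge2$. There is $c_d>0$ such that, for all $T\ge4$ and $N\ge1$, some $d$-state POMDP and known initial belief force every lookahead policy with $N$ vectors per time-step to have loss at least*
$$c_d\min\{T,\ T^2N^{-2/(d-1)}\}.$$
*Hence, for lookahead execution, exact α-min has the optimal worst-case loss up to a factor depending only on $d$.*

## 6 Discussion

For $d\ge4$, no solver can guarantee an arbitrarily small loss per time-step with a number of α-vectors that is constant, or polylogarithmic, in the horizon. This holds under both execution rules, with unlimited computation and a known initial belief.

Dujardin *et al.* [2015] suggested two improvements to α-min: finding the best set of a given size, and exploiting $b_0$. These may help greatly on particular problems. Under lookahead, Theorem 9 shows that neither changes the worst-case order.

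The result for direct execution is not tight. The exponent of $T$ in the required number of vectors lies between $(\lfloor\sqrt d\rfloor-1)/2$ and $(d-1)/2$, and we prove no lower bound for two or three states. Our hard instances also use observation sets that grow with $T$ and $N$. Whether the same bounds hold with a fixed number of observations is open.

The proof of Theorem 6 uses the convexity of the cells in an essential way. Its tube and shell are separated by $n^2$ tests on the magnitudes of quadratic expressions, whatever the horizon. Rules that test covariances of the belief are therefore a natural candidate for more compact policies.

| Notation | Description |
|---|---|
| $R$ | Number of rounds |
| $X_k,\hat X_k$ | Odds from rounded and unrounded signals |
| $\Lambda,\lambda$ | Likelihood ratios of an experiment, and a bound on its strength |
| $I_k$ | Benchmark value of an experiment |
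| $J_F$ | Unnormalized value assigned to an offer by lookahead |

Table 1: Main notation.

## References

[Braverman *et al.*, 2021] M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. In *FOCS*, 2021.

[Bronshtein and Ivanov, 1975] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

[Carbery and Wright, 2001] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

[Cordes, 1956] H. O. Cordes. Über die erste Randwertaufgabe bei quasilinearen Differentialgleichungen zweiter Ordnung in mehr als zwei Variablen. *Mathematische Annalen*, 131, 1956.

[Dudley, 1974] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

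[Dujardin *et al.*, 2015] Y. Dujardin, T. Dietterich, and I. Chadès. α-min: A compact approximate solver for finite-horizon POMDPs. In *IJCAI*, 2015.

[Dujardin *et al.*, 2017] Y. Dujardin, T. Dietterich, and I. Chadès. Three new algorithms to solve N-POMDPs. In *AAAI*, 2017.

[Erdős and Szekeres, 1961] P. Erdős and G. Szekeres. On some extremum problems in elementary geometry. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.*, 3–4, 1961.

[Golowich *et al.*, 2022] N. Golowich, A. Moitra, and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[Hauskrecht, 2000] M. Hauskrecht. Value-function approximations for partially observable Markov decision processes. *JAIR*, 13, 2000.

[Hellman and Cover, 1970] M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41, 1970.

[Hsu *et al.*, 2007] D. Hsu, W. S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? In *NIPS*, 2007.

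[Kamenev, 1992] G. K. Kamenev. A class of adaptive algorithms for approximating convex bodies by polyhedra. *Computational Mathematics and Mathematical Physics*, 32, 1992.

[Kutay *et al.*, 2026] E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12, 1987.

[Pineau *et al.*, 2006] J. Pineau, G. Gordon, and S. Thrun. Anytime point-based approximations for large POMDPs. *JAIR*, 27, 2006.

[Radner and Stiglitz, 1984] R. Radner and J. E. Stiglitz. A nonconcavity in the value of information. In *Bayesian Models in Economic Theory*, 1984.

[Singh and Yee, 1994] S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16, 1994.

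[Williams and Baird, 1993] R. J. Williams and L. C. Baird. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University, 1993.

## Supplementary material: proofs

### Proof of Proposition 1

Put $n=d-1$ and fix a time-step. All backed-up vectors lie in $[0,T]^S$. Suppose that the gap after $N$ choices is $\varepsilon T>0$, so that $\varepsilon\le1$. Let $(b_i,\alpha_i)$ be the chosen beliefs and vectors.

For $j<i$, greediness gives $(\alpha_i-\alpha_j)\cdot b_i\ge\varepsilon T$. Optimality of $\alpha_j$ at $b_j$ gives $(\alpha_j-\alpha_i)\cdot b_j\ge0$. Hence
$$(\alpha_i-\alpha_j)\cdot(b_i-b_j)\ge\varepsilon T.$$

Let $u_i=((\alpha_i(s)-\alpha_i(d))/T)_{s\le n}$, let $b_i'=(b_i(s))_{s\le n}$, and put $z_i=u_i+nb_i'$. Then
$$|z_i-z_j|^2\ge4n(u_i-u_j)\cdot(b_i'-b_j')\ge4n\varepsilon.$$
The open cubes of side $2\sqrt\varepsilon$ centered at the $z_i$ are therefore disjoint. They lie in the $\ell_1$ ball of radius $3n$, whose volume is $(6n)^n/n!\le(6e)^n$. Thus $\varepsilon\le9e^2N^{-2/n}\le67N^{-2/n}$.

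The operator $BL_t$ does not increase the supremum distance on $B$. Summing the gaps gives $V_0-\tilde V_0\le67T^2N^{-2/n}$.

Every chosen vector is a backup of vectors in $\Gamma_{t+1}$. Under either execution rule, the action $a$ played at $b$ therefore satisfies
$$r_{t,a}\cdot b+\sum_z\tilde V_{t+1}(M_{t,a,z}b)\ge\tilde V_t(b).$$
By backward induction, the policy earns at least $\tilde V_0(b_0)$. No policy loses more than $T$. ∎

### Proof of Lemma 2

(a) At a belief $b$ about the type, the best forecast is $b$ itself, and it earns $\frac12+\frac12|b|^2$. Fix a strategy that maps later observations to later purchases, and use optimal forecasts. Its expected reward, multiplied by $1+|x|_1$, is an affine function of $x$ plus
$$\frac12\sum_{i=k+1}^R\mathbb E_0H(x\odot\Lambda^{(i)}),\qquad H(x)=\frac{1+|x|^2}{1+|x|_1}.$$
Here $\Lambda^{(i)}$ is the likelihood ratio vector of the observations made after round $k$ and before forecast $i$. Its law does not depend on $x$.

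On positive vectors, the function $b\mapsto|b|^2/|b|_1$ is convex, and the kernel of its Hessian is spanned by $b$. Its restriction $H$ to $b=(1,x)$ therefore has a positive definite Hessian.

We have $\mathbb E_0\Lambda^{(i)}_j=1$. The expected inverse likelihood ratio of an unrounded signal after round 1 is $e^{1/R}$. By Jensen's inequality, rounding does not increase it. For an experiment it is at most $1+2\lambda^2$. Hence
$$\mathbb E_0[1/\Lambda_j^{(i)}]\le e^{1+2\eta}\le e^2.$$
By Markov's inequality, with probability at least $\frac12$ all coordinates of $\Lambda^{(i)}$ lie in $[1/(4ne^2),4n]$.

Each term of the sum thus has Hessian at least $cI_n$ on $[\frac14,4]^n$. There are at least $R/2$ terms. Taking the supremum over strategies shows that $U_k(x)-cR|x|^2$ is convex on this cube. Jensen's inequality now gives (a), since $x\odot\Lambda$ lies in the cube and has mean $x$.

(b) The function $U_k$ is convex on $(0,\infty)^n$ and satisfies $0\le U_k(x)\le2R(1+|x|_1)$. It is therefore $CR$-Lipschitz on $[\frac14,4]^n$. Put $t=4n\lambda'\le\frac14$ and
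$$\Sigma(x)=\sum_{j=1}^n\big[U_k(x+te_j)+U_k(x-te_j)-2U_k(x)\big]\ge0.$$

For a $CR$-Lipschitz function $\phi$ of one variable,
$$\int_1^2[\phi(z+t)+\phi(z-t)-2\phi(z)]\,dz=\Big(\int_2^{2+t}-\int_1^{1+t}\Big)[\phi(z)-\phi(z-t)]\,dz\le2CRt^2.$$
Hence $\int_{[1,2]^n}\Sigma\le KR\lambda'^2$. Let $\mathcal X_k$ be the subset of $[1,2]^n$ where $\Sigma>(K/\beta)R\lambda'^2$. Its volume is at most $\beta$.

Subtract from $U_k$ a supporting affine function at $x$. The remainder is convex and nonnegative, and it is at most $\Sigma(x)$ at each point $x\pm te_j$. It is therefore at most $\Sigma(x)$ within $\ell_\infty$-distance $4\lambda'$ of $x$. This region contains $x'\odot\Lambda$. Subtracting an affine function does not change $I_k$, so $I_k(x',\Lambda)\le\Sigma(x)$. ∎

### Proof of Lemma 3

Work under $\mathbb P_0$. Put $\sigma=R^{-1/2}$ and $Y_k=\log\hat X_k$, coordinatewise. Then $Y_1\sim\mathcal N(-\frac12\mathbf 1,I_n)$ and
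$$Y_{k+1}=Y_k+\xi_k+\zeta_{k+1},$$
where $\zeta_{k+1}\sim\mathcal N(-\frac12\sigma^2\mathbf 1,\sigma^2I_n)$ is independent of $(Y_k,\xi_k)$. The increment $\xi_k$ is the logarithm of the purchased likelihood ratio. By (2),
$$|\xi_k|_\infty\le2\lambda\le\sigma,\qquad |\mathbb E_0[\xi_k\mid Y_k]|_\infty\le\lambda^2.$$

Let $\rho_k$ be the density of $Y_k$. It is a Gaussian convolution, so it belongs to $L^2$. Let $\nu_k$ be the density obtained when every $\xi_i$ is zero. For $k\le R$, this is a Gaussian with bounded mean and covariance between $I_n$ and $2I_n$. We show that
$$\mathcal E:=\sum_{k=1}^R\|\rho_k-\nu_k\|_2^2\le C\eta^2R.\tag{5}$$

Taylor's formula gives
$$\mathbb E_0e^{i\omega\cdot(Y_k+\xi_k)}=\hat\rho_k(\omega)+i\sum_j\omega_j\hat\pi_{k,j}(\omega)-\sum_{j,l}\omega_j\omega_l\hat\pi_{k,jl}(\omega).$$
Here hats on densities and measures denote Fourier transforms, and the signed measures $\pi$ are defined by
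$$\hat\pi_{k,j}=\mathbb E_0[\xi_{k,j}e^{i\omega\cdot Y_k}],\qquad\hat\pi_{k,jl}=\int_0^1(1-t)\,\mathbb E_0[\xi_{k,j}\xi_{k,l}e^{i\omega\cdot(Y_k+t\xi_k)}]\,dt.$$

Let $G$ be the density of $\mathcal N(0,\frac12\sigma^2I_n)$, and put $G^*(y)=\sup_{|v|_\infty\le\sigma}G(y-v)$. By scaling, $\|G^*\|_1\le C$. Each of the $n+n^2$ measures above satisfies $|\pi*G|\le2\lambda^2\rho_k*G^*$ pointwise. Consequently
$$\|\pi*G\|_2\le C\lambda^2\|\rho_k\|_2.$$

Let $\chi_k(\omega)$ be the sum of $|\hat\pi(\omega)|\hat G(\omega)$ over these measures, and put $\varepsilon_k=\hat\rho_k-\hat\nu_k$. The characteristic function of $\zeta_{k+1}$ has modulus $\hat G^2$, where $\hat G=e^{-\sigma^2|\omega|^2/4}$. Therefore $\varepsilon_1=0$ and
$$|\varepsilon_{k+1}|\le\hat G^2|\varepsilon_k|+\hat G\,(|\omega|+|\omega|^2)\chi_k.$$

The kernel of this recursion satisfies
$$\sum_{j=0}^{R-1}\hat G^{2j+1}\le\min\Big\{R,\frac1{2\sinh(\sigma^2|\omega|^2/4)}\Big\}\le R\min\{1,2|\omega|^{-2}\}.$$
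After multiplication by $|\omega|+|\omega|^2$, this is at most $4R$. Young's inequality for convolution in $k$ gives, at every frequency,
$$\sum_{k=1}^R|\varepsilon_k|^2\le16R^2\sum_{k=1}^R\chi_k^2.$$

Integrating and using Plancherel's theorem, we obtain
$$\mathcal E\le CR^2\lambda^4\sum_k\|\rho_k\|_2^2\le C\eta^2(R+\mathcal E).$$
This proves (5) when $\eta_0$ is small enough.

Finally, $\nu_k\ge c$ on $[0,\log2]^n$, a set of volume at most 1. A change of variables and Cauchy–Schwarz give
$$\mathbb E_0\varphi_k(\hat X_k)\ge c\int\varphi_k-\|\rho_k-\nu_k\|_2.$$
By (5), the error terms sum to at most $\sqrt{R\mathcal E}\le C\eta R$. ∎

### Proof of Proposition 4

Round the signals using nested finite partitions into boxes that generate the Borel sets. By martingale convergence, each rounded likelihood ratio converges almost surely to the unrounded one. The coordinatewise ratio $X_k/\hat X_k$ depends only on the signals. We can therefore fix a rounding, independently of the policy, such that with $\mathbb P_0$-probability at least $1-\eta$ all these ratios lie in $[1-s/2,1+s/2]$. On that event, $\hat X_k\in[1,2]^n$ implies $|X_k-\hat X_k|_\infty\le s$.

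The variable $\hat c_k$ is independent of $\hat X_k$. Apply Lemma 3 to $\varphi_k(x)=\mathbb P((x,\hat c_k)\in E_k)$. Under $\mathbb P_0$, the expected number of rounds with regret at least $\Delta$ is at least
$$c\mu\lfloor R/2\rfloor-(C+1)\eta R.$$
When $\eta/\mu$ is small enough, this is at least a constant multiple of $\mu R$.

Now telescope the Bellman equation of the benchmark. The benchmark value minus the policy's reward is the sum of its expected one-step regrets, all of which are nonnegative. Type 0 has probability $1/(n+1)$, so this difference is at least $c\mu R\Delta$.

If every forecast is within distance $\varepsilon$ of the grid, the optimal value of the finite POMDP is at most $R\varepsilon^2/2$ below the benchmark. Taking $\varepsilon^2\le c\mu\Delta$ preserves half of the bound. ∎

### Proof of Proposition 5

We may assume that $\mathcal K$ is closed. Note that $\operatorname{vol}(\mathcal W)=2^{-n}(2\theta\delta)^{n^2}$.

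*Case 1: $g<\delta$ throughout $\mathcal K$.* For $Z,Z'\in\mathcal K$,
$$D_{jj}(Z)+D_{jj}(Z')-2D_{jj}\Big(\frac{Z+Z'}2\Big)=-\frac12(y_j-y_j')(m_j-m_j').$$
Project $\mathcal K-\mathcal K$ onto the $(y_j,m_j)$-plane. The result is a symmetric compact convex set, on which the product of the coordinates has absolute value at most $8\delta$.

Let $a$ and $b$ be the widths of $\mathcal K$ in these two coordinates. The projection contains points $(a,b')$ and $(a',b)$. If $|b'|\ge b/2$ or $|a'|\ge a/2$, then $ab\le16\delta$. Otherwise their midpoint has coordinates at least $a/4$ and $b/4$, so $ab\le128\delta$.

The projection of $\mathcal K$ onto all the coordinates $(y,m)$ thus has volume at most $(128\delta)^n$. Each fiber of $\mathcal W$ has volume $(2\theta\delta)^{n^2}$. Hence
$$\operatorname{vol}(\mathcal K\cap\mathcal W)\le(256\delta)^n\operatorname{vol}(\mathcal W).$$

*Case 2: some $P\in\mathcal K$ has $g(P)\ge\delta$.* Use polar coordinates about $P$, in dimension $D=n^2+2n$. On each ray, the points of $\mathcal K$ form an interval of radii starting at 0. Write $g(t)$ for the value of $g$ at radius $t$.

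Within this interval, consider a component of $\{g<\delta\}$ that contains a point $t_0$ with $g(t_0)\le\theta\delta\le\delta/4$. The component is bounded. Call its endpoints $a<b$. Since $g(0)\ge\delta$, we have $g(a)=\delta$.

Each $D_{jl}$ is a polynomial of degree at most two in $t$, bounded by $\delta$ on $[a,b]$. By Markov's polynomial inequality, its derivative there has absolute value at most $8\delta/(b-a)$. The same Lipschitz bound holds for $g$.

Choose $t_1\in(a,t_0)$ with $g(t_1)=3\delta/4$. The Lipschitz bound gives
$$t_1\ge a+(b-a)/32\ge b/32,\qquad t_0-t_1\ge(b-a)/16.$$
It also gives $\delta/2\le g\le\delta$ on $[t_1,t_1+(b-a)/32]$. This interval lies in $\mathcal K\cap\mathcal S$, and its polar measure is at least
$$32^{-D}(b-a)b^{D-1}\ge32^{-D}\int_a^bt^{D-1}dt.$$
Summing over these disjoint components and integrating over rays gives
$$\operatorname{vol}(\mathcal K\cap\mathcal W)\le32^D\operatorname{vol}(\mathcal K\cap\mathcal S).\qquad∎$$

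### Proof of Theorem 6

Use the model of Section 4, adding unreachable states if $d>(n+1)^2$. The choice of $\delta$ below ensures that $\delta\le1/7$.

*Strength of a survey.* The likelihood ratios are
$$\Lambda_j(0)=\frac{|h_0|_1}{|h_j|_1},\qquad\Lambda_j(l)=\Big(1+\frac{f_{jl}}{m_l}\Big)\Lambda_j(0).$$
Thus $|\Lambda-\mathbf 1|_\infty\le3|f|_\infty$, and we take $\lambda=3\delta$.

At an entry of $f$ of largest magnitude, $|\Lambda_j(l)-\Lambda_j(0)|\ge|f|_\infty/4$. Every condition has probability at least $1/(2n+1)$ under type 0. Consequently
$$\mathbb E_0|\Lambda-\mathbf 1|^2\ge\frac{|f|_\infty^2}{64(2n+1)}.$$
Set the price to
$$p=\frac{\kappa R\delta^2}{3200(2n+1)}.$$
By Lemma 2(a), in any round $k\le R/2$, a survey with $|f|_\infty\ge\delta/5$ is worth at least $2p$ at all odds in $[\frac12,3]^n$.

*Coordinates.* The map (3) from $(x,m,f)$ to $Z$ is injective. For $x\in[\frac12,3]^n$, it is $C$-Lipschitz and its Jacobian determinant is at most a constant $C_0\ge1$ in absolute value. Every point of $\mathcal W\cup\mathcal S$ has a preimage with
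$$x\in[1,2]^n,\qquad g(Z)/2\le|f|_\infty\le g(Z).$$

*Parameters.* Put $\beta=2^{-n-2}/C_0$. Choose $\theta\le\frac14$, depending only on $n$, so that
$$(K/\beta)R(3\theta\delta)^2\le p/2.\tag{6}$$
With $D=n^2+2n$, put
$$\mu=\frac{32^{-D}2^{-n}\theta^{n^2}}{16C_0}.$$
Choose the constant $\eta$ small enough for Proposition 4, and small enough that $R\delta^2\le\eta$ implies $p\le1$. Finally set
$$\delta=\min\Big\{\frac13\sqrt{\frac\eta R},\ \frac{(4N)^{-1/n}}{256}\Big\}.$$

*Finding mistakes.* Fix an $N$-cell policy and a round $k\le R/2$.

Suppose first that the surveying cells cover at least half of the volume of $\mathcal W$. Apply Lemma 2(b) with $\lambda'=3\theta\delta$. The points of $\mathcal W$ whose odds lie in $\mathcal X_k$ have volume at most
$$C_0\beta(2\theta\delta)^{n^2}=\operatorname{vol}(\mathcal W)/4.$$
Keep the surveyed points of $\mathcal W$ whose odds are outside $\mathcal X_k$. They have volume at least $\operatorname{vol}(\mathcal W)/4$.

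Otherwise the skipping cells cover at least half of $\mathcal W$. Sum Proposition 5 over their intersections with $\mathcal D$, using $N(256\delta)^n\le\frac14$. The skipped points of $\mathcal S$ then have volume at least $32^{-D}\operatorname{vol}(\mathcal W)/4$. Keep those points.

*Rounding.* Within a fixed bounded region, the $t$-neighborhood of the boundary of a convex set has volume at most $Ct$. We can therefore choose $t>0$, independently of the policy, so that deleting the $t$-neighborhoods of all cell boundaries leaves a kept set of volume at least $32^{-D}\operatorname{vol}(\mathcal W)/8$.

Let $E_k$ be the preimage of this set. The density of the unrounded context is at least $\frac12(2\delta)^{-n^2}$ on its cube, so $E_k$ has measure at least $\mu$.

Choose $s\le\min\{3\theta\delta,\delta/20\}$ so small that changing each coordinate of $(x,m,f)$ by at most $s$ moves $Z$ by less than $t$. Round the contexts to accuracy $s$.

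If $(\hat X_k,\hat c_k)\in E_k$ and $|X_k-\hat X_k|_\infty\le s$, the actual belief lies in the same cell as the unrounded one. In the first case, the policy pays $p$ for a survey that is worth at most $p/2$, by (6). In the second case, the rounded context has $|f|_\infty\ge\delta/5$, so the policy skips a survey worth at least $2p$. In both cases its regret is at least $p/2$.

Proposition 4 now gives a loss of at least
$$c\mu Rp\ge cR^2\delta^2\ge c\min\{T,T^2N^{-2/n}\}.$$
If $N\le c_dT^{n/2}$ for a small enough $c_d$, the first term defines $\delta$. Then $p$, and hence the forecast grid, depends only on $n$. ∎

### Proof of Corollary 7

Add to the state a deterministic clock with four values: first forecast, first purchase, later forecast and later purchase. The model becomes stationary. The clock is known, and convex cells remain convex when restricted to a fixed clock value. This proves the first claim.

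For the discounted claim, let the rounds continue forever, and use $R=\lceil1/(1-\gamma)\rceil$ in all the parameters. Then $\gamma^{2R}\ge2^{-8}$, and all discounted values are at most $R$. Define $U_k$ using discounted rewards.

Lemma 2(b) is unchanged. For Lemma 2(a), use the next $R$ forecasts, each of which has weight at least $2^{-8}$. The other forecasts contribute convex functions. Lemma 3 does not involve rewards. In Proposition 4, regrets in the first $R/2$ rounds have weight at least $2^{-8}$, and the total grid error is still at most $R\varepsilon^2/2$. The proof of Theorem 6 therefore applies with different constants. ∎

### Proof of Proposition 8

Put $\varepsilon=a_-/(5a_+)$. Let $\mathcal V$ be an $(\varepsilon\varrho/3)$-net of the sphere of radius $\varrho/3$. Partition the unit sphere into finitely many classes of diameter at most $\varepsilon$. Let $Q$ be the number of subsets of this set of classes.

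Fix one of the affine functions $\ell$, and consider the convex set $P=\{F=\ell\}$. We show that $P$ contains at most $Q$ points of $[\frac12,3]^n$ that satisfy (4) and have pairwise distances at least $\lambda$. Taking maximal separated sets then gives the covering.

Suppose that there are more than $Q$ such points. Label each with the set of classes of the directions from it to the other points. Two points $x'$ and $x$ have the same label. Let $e$ be the unit direction from $x'$ to $x$. Its class belongs to the label of $x$. So the direction $e'$ from $x$ to some other point satisfies $|e-e'|\le\varepsilon$.

Define
$$\Phi(z)=\frac{(F-\ell)(x+\lambda z)}{R\lambda^2}.$$
This function is convex and nonnegative. Because $P$ is convex and the points are separated, $\Phi$ vanishes on the segments from 0 to $-e$ and from 0 to $e'$.

The first part of (4) gives $\Phi(\pm x_je_j)\le2a_+$. Hence $\Phi\le2a_+$ on the $\ell_1$ ball of radius $\frac12$, which contains the Euclidean ball of radius $2\varrho$. Thus $\Phi$ is $(2a_+/\varrho)$-Lipschitz on the ball of radius $\varrho$. In particular,
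$$\Phi(te)\le2a_+\varepsilon\qquad(|t|\le\varrho).$$

Choose $v^*$ of norm $\varrho/3$ such that $x\odot v^*$ is parallel to $e$. Choose $v\in\mathcal V$ within $\varepsilon\varrho/3$ of $v^*$. The vectors $x\odot v$ and $x\odot v^*$ have norm at most $\varrho$ and differ by at most $\varepsilon\varrho$. Therefore $\Phi(\pm x\odot v)\le4a_+\varepsilon$, and
$$J_F(x,\lambda v)\le4a_+\varepsilon R\lambda^2<a_-R\lambda^2.$$
This contradicts the second part of (4). ∎

### Proof of Theorem 9

Take $\kappa$ and $K$ from Lemma 2. We may assume $\kappa\le1\le K$. Put
$$a_-=\kappa\varrho^2/18,\qquad a_+=8K(1+3n),$$
and take $\mathcal V$ and $Q$ from Proposition 8. The offers are:

- $\lambda e_j$ at price $8KR\lambda^2$, for $j=1,\dots,n$;
- $\lambda v$ at price $a_-R\lambda^2$, for $v\in\mathcal V$.

Their number $L$ depends only on $n$. Choose $\eta\le1/(8K)$ small enough for Proposition 4 with $\mu=\frac12$, and set
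$$\lambda=\min\big\{\sqrt{\eta/R},\ \tfrac14(4QN)^{-1/n}\big\}.$$
All prices lie in $[0,1]$, and (2) holds.

Fix a lookahead policy and a round $k\le R/2$. Let $F$ be the function used at that purchase. By Proposition 8, the points within $\ell_\infty$-distance $\lambda$ of a point of $[\frac12,3]^n$ satisfying (4) have volume at most $QN(4\lambda)^n\le\frac14$. Remove them from $[1,2]^n$. Also remove the set $\mathcal X_k$ of Lemma 2(b), taken with $\beta=\frac14$ and $\lambda'=\lambda$. The remaining set $E_k$ has volume at least $\frac12$.

Suppose that $\hat X_k\in E_k$ and $|X_k-\hat X_k|_\infty\le\lambda$. Then (4) fails at $X_k$. Since $1\le1+|X_k|_1\le1+3n$, every maximizer of the lookahead objective accepts an offer of the first kind or declines one of the second kind.

By Lemma 2(b), an offer of the first kind is worth at most $4KR\lambda^2$, which is half its price. By Lemma 2(a), an offer of the second kind is worth at least $\kappa R\lambda^2\varrho^2/9$, which is twice its price. True value minus price is additive over offers, with weights $1/L$. The regret is therefore at least $a_-R\lambda^2/L$.

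Proposition 4, with $s=\lambda$, gives a loss of at least
$$cR^2\lambda^2\ge c\min\{T,T^2N^{-2/n}\}.$$
Since $n=d-1$, Proposition 1 gives the matching upper bound. ∎
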